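\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[mathscr]{euscript}
\usepackage[margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{question*}{Question}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\ttc}{{\mathscr C}}
\newcommand{\ttd}{{\mathscr D}}
\newcommand{\C}{\mathrm C}
\newcommand{\tx}{\mathrm x}
\newcommand{\tz}{\mathrm z}
\newcommand{\tm}{\mathrm m}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\E}{\mathbb E}

\title{Slepian-Wolf coding of individual strings with quantum messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

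\begin{document}
\maketitle

\begin{abstract}
In distributed compression, each of $\ell$ senders compresses an $n$-bit string to a given target length. A receiver must recover all strings with error at most $\eps$ whenever the targets, reduced by an overhead $\Delta$, satisfy the Slepian-Wolf constraints for Kolmogorov complexity. Bauwens and Zimand showed that without shared randomness, polylogarithmic overhead is achievable in polynomial time, that roughly $\log n$ is necessary, and that every compressor that is optimal for one sender is almost optimal for many. We ask what happens if the strings remain classical but the messages are quantum states.

We show that the dependence on $n$ disappears. There is a polynomial-time compressor with $\Delta=\lceil\log(\ell/\eps)\rceil+10$, provided that the parties know $n,\ell,\eps$ and that each target exceeds a fixed polynomial in $\ell\log(n/\eps)$. It uses no shared randomness and no shared entanglement. For $\eps\le 1/5$ and targets up to $n/2$, this overhead is minimal up to an absolute additive constant. We also show that the passage from one sender to many breaks down. At constant error, there is a (non-explicit) compressor whose overhead at target $n/2$ is $O(1)$ for one sender and $\Omega(n/\log n)$ for two.
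\end{abstract}

\section{Introduction}

Correlated strings can be compressed separately almost as well as together. For memoryless sources this is the Slepian-Wolf theorem~\cite{SW}. Bauwens and Zimand~\cite{BZ} proved it for individual strings and arbitrary description systems, with a compressor that runs in probabilistic polynomial time. Their work identifies two general features of the problem. First, a compressor that shares no randomness with the receiver must waste about $\log n$ bits on $n$-bit inputs, however long it runs. Second, distributed compression needs no special design, since any compressor that is optimal for a single sender can be used.

The proofs of both facts use that a message is a classical string. The lower bound counts the different messages that an input can produce. The distributed decompressor tries each message against many lists of candidates, and so it needs to read the message many times. It is natural to ask whether the two facts survive when the senders may transmit qubits. We show that neither does. A suitable quantum compressor has an overhead that does not depend on $n$, and we determine this overhead up to an additive constant. On the other hand, optimality for one sender does not make a quantum compressor suitable.

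\subsection*{Distributed compression with quantum messages}

We use the framework of~\cite{BZ}. Logarithms are binary. A \emph{decompressor} $\ttd$ is any partial function from pairs of strings to strings, and $\C_\ttd(w\mid z)=\min\{|p|:\ttd(p,z)=w\}$. An optimal Turing machine gives the usual Kolmogorov complexity. For a tuple $\tx=(x_1,\dots,x_\ell)$ and $J\subseteq[\ell]$, we write $\tx_J$ for $\{(j,x_j):j\in J\}$, encoded as a string. Integers $(k_1,\dots,k_\ell)$ satisfy the \emph{$\ttd$-Slepian-Wolf constraints} for $\tx$ if
\[
\C_\ttd(\tx_J\mid \tx_{[\ell]\setminus J})\;<\;\sum_{j\in J}k_j\qquad\text{for all nonempty }J\subseteq[\ell].
\]
Throughout, the input length $n\ge2$, the number of senders $\ell$ and the error $\eps\in(0,1/2]$ are known to all parties.

\begin{definition}\label{def:optimal}
A \emph{quantum compressor} $\ttc$ maps a target $m$ and a string $x\in\zo^n$ to a state $\ttc_m(x)$ of $m$ qubits, which may be mixed. Let $\Delta\ge0$ be an integer. The compressor is \emph{$(\Delta,\eps)$-optimal for} $\tm=(m_1,\dots,m_\ell)$ if for every decompressor $\ttd$ there is a measurement $\ttd'$ such that
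\[
\Pr\big[\ttd'\big(\ttc_{m_1}(x_1)\otimes\dots\otimes\ttc_{m_\ell}(x_\ell)\big)=\tx\big]\;\ge\;1-\eps
\]
for every tuple $\tx$ of $n$-bit strings for which $(m_1-\Delta,\dots,m_\ell-\Delta)$ satisfies the $\ttd$-Slepian-Wolf constraints.
\end{definition}

\noindent
A sender does not know $\ttd$, the other strings, the other targets, or its own index. The parties share neither randomness nor entanglement. Classical probabilistic compressors are the special case in which all states are diagonal. Our main result is the following.

\begin{theorem}\label{th:main}
There is a constant $c$ such that for all $n,\ell,\eps$ there is a quantum compressor that is
\[
\big(\lceil\log\tfrac{\ell}{\eps}\rceil+10,\;\eps\big)\text{-optimal}
\]
for all $(m_1,\dots,m_\ell)$ with $\min_j m_j\ge(\ell\log\frac n\eps)^c$. Its states are pure, and one algorithm, given $\ell,\eps,m$ and $x$, prepares them in time polynomial in $n$ and $m$.
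\end{theorem}

\noindent
For example, let two senders hold the same string, of complexity at most $2k$, where $k$ is above the polylogarithmic threshold. They run the same algorithm and therefore transmit two identical pure states. At constant error, $k+O(1)$ qubits from each are enough.

As in the classical case, decompression is slow. It is effective: if $\ttd$ is partial computable, then the receiver performs a computable sequence of two-outcome measurements. The compressor of Theorem~\ref{th:main} depends on $\ell$. A much simpler compressor needs neither $\ell$ nor a threshold, at the cost of a logarithmic overhead.

\begin{proposition}\label{prop:simple}
There is a polynomial-time quantum compressor that is $(\lceil\log\frac{\ell n^2}{\eps}\rceil+5,\eps)$-optimal for all $\ell$, all $\eps$ and all $(m_1,\dots,m_\ell)$ simultaneously.
\end{proposition}

\noindent
The next proposition shows that the overhead in Theorem~\ref{th:main} is minimal up to an additive constant, that no classical compressor reaches it for large $n$, and that some threshold on the targets is needed.

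\begin{proposition}\label{prop:lower}
Let $n\ge10$ and $\eps\le1/5$. Suppose that $\ttc$ is $(\Delta,\eps)$-optimal for $(m_1,\dots,m_\ell)$, where $\Delta+2\le m_j\le n/2$ for all $j$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\Delta\ge\log\frac\ell\eps-10$;
\item $\Delta\ge\log n-\log\log n-O(1)$, if $\ttc$ is classical and $m_1\ge3\log n$;
\item $\Delta\ge\log n-m_1-O(1)$.
\end{enumerate}
\end{proposition}

\subsection*{One sender versus two}

Suppose that a classical compressor is $(\Delta,\eps)$-optimal for the single target $m$. By \cite[Proposition 3.1]{BZ}, it is then $(\Delta+O(1),O(\eps))$-optimal for $(m,m)$, and \cite[Theorem 1.5]{BZ} gives a similar statement for any number of senders. With quantum messages, the overhead can jump from constant to almost linear.

\begin{theorem}\label{th:failure}
There is a constant $c$ such that for all $n$ and $\eps$ there is a quantum compressor with the following two properties for all $m$ with $c\log\frac n\eps\le m\le n/2$.
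\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item It is $(\lceil\log\frac1\eps\rceil+6,\eps)$-optimal for the single target $m$.
\item If it is $(\Delta,1/2)$-optimal for $(m,m)$, then $\Delta\ge\dfrac{m}{c\log(n/\eps)}-2$.
\end{enumerate}
\end{theorem}

\noindent
This compressor comes from the probabilistic method, and we make no claim about its running time or about the effectivity of its decompressors. Its failure in (b) holds against all measurements.

\subsection*{Related works and comparison with our results}

Slepian-Wolf coding of individual strings in probabilistic polynomial time was first obtained by Zimand~\cite{Zim}. The compressor of Bauwens and Zimand~\cite{BZ} has overhead $O(\log m\cdot\log\frac{n\ell}\eps)$ for total error $\eps$. We use their results as a component of our construction. Proposition~\ref{prop:lower}(b) adapts their lower bound to a fixed target, and shows that no progress on classical constructions can match Theorem~\ref{th:main}. If each sender shares a random hash function with the receiver, then a union bound gives overhead $\log\frac\ell\eps+O(1)$. Thus, in the range of Theorem~\ref{th:main}, quantum messages replace shared randomness at a constant additive cost.

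The closest quantum work concerns fingerprinting, introduced by Buhrman, Cleve, Watrous and de Wolf~\cite{BCWW}. There the receiver compares the message with a single candidate. Mande and de Wolf~\cite{MW} determined the one-way cost of this task up to a $\log\log\frac1\eps$ term: it is $\log\frac n\eps$ qubits for pure states and $\log\frac{\sqrt n}\eps$ for mixed states. Proposition~\ref{prop:simple} is a direct combination of such fingerprints with sequential decoding~\cite{Sen,Gao}. Fingerprinting is governed by the largest overlap between two states, which necessarily depends on $n$. Theorem~\ref{th:main} requires control of average overlaps on every set of candidates.

Quantum information theory has several other compression problems with similar names. Universal compression of quantum sources is studied in~\cite{JHHH,BHL}, and their distributed compression in~\cite{ADHW}. In compression with quantum side information~\cite{DevW}, including its distributed form (see~\cite{Wil} for a recent treatment), the messages are classical and the receiver holds a quantum system. All these works assume a stochastic source. We are not aware of earlier work on distributed compression of individual classical strings into qubits.

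Our main tool is the non-malleable extractor, introduced by Dodis and Wichs~\cite{DW} for privacy amplification. We use the construction of Chattopadhyay, Goyal and Li~\cite{CGL}, and the observation of Chattopadhyay and Zuckerman~\cite{CZ} that the outputs of such an extractor on most seeds have limited independence.

\section{Optimal distributed compression: Proof of Theorem~\ref{th:main}}

We first reduce decompression to a bound on a sum of squared overlaps, and illustrate this with Proposition~\ref{prop:simple}. Then we present the compressor and the decompressor of Theorem~\ref{th:main}, and prove the required bound.

\subsection*{Slices and sequential decoding}

Let $S$ be a set or list of distinct $\ell$-tuples, which we call \emph{suspects}. A \emph{$J$-slice} of $S$ consists of all suspects that have given values outside $J$. Following~\cite{BZ}, we say that $S$ has \emph{$(K_1,\dots,K_\ell)$-small slices} if for every $J$, each $J$-slice has at most $\prod_{j\in J}K_j$ elements.

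\begin{lemma}\label{lem:slices}
(a) The tuples for which $(k_1,\dots,k_\ell)$ satisfies the $\ttd$-Slepian-Wolf constraints form a set with $(2^{k_1},\dots,2^{k_\ell})$-small slices.

(b) Let $\ttc$ be $(\Delta,\eps)$-optimal for $\tm$, and suppose that $k_j=m_j-\Delta-1\ge0$ for all $j$. For every set $S$ with $(2^{k_1},\dots,2^{k_\ell})$-small slices, some measurement recovers each $\tx\in S$ from its messages with error at most $\eps$.
\end{lemma}

\begin{proof}
Part (a) is \cite[Lemma 3.4]{BZ} and follows by counting programs. For (b), let $\ttd$ describe $\tx_J$, given $\tx_{[\ell]\setminus J}$, by the index of $\tx$ in its $J$-slice. This takes $\sum_{j\in J}k_j<\sum_{j\in J}(m_j-\Delta)$ bits.
\end{proof}

\noindent
We use Gao's quantum union bound~\cite{Gao}; see~\cite{OV} for a short proof. Let $\Pi_1,\dots,\Pi_t$ be projectors and let $\rho$ be a state. If the measurements $\{\Pi_i,I-\Pi_i\}$ are applied to $\rho$ one after the other, then the probability that some outcome is $I-\Pi_i$ is at most $4\sum_i\tr((I-\Pi_i)\rho)$.

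\begin{lemma}\label{lem:sequential}
For each $\tz$ in a list $S$, let $\Psi_\tz$ be a unit vector, and let $\tilde\Psi_\tz$ be its projection onto some subspace, with $\|\tilde\Psi_\tz\|^2\ge1-\delta\ge1/2$. Go through the list, measure the projector onto the line of $\tilde\Psi_\tz$, and output the first $\tz$ with a positive outcome. On input $\Psi_\tx$ with $\tx\in S$, this procedure fails to output $\tx$ with probability at most
\[
4\delta+8\sum_{\tz\ne\tx}|\ip{\tilde\Psi_\tz}{\Psi_\tx}|^2 .
\]
\end{lemma}

\begin{proof}
On an undisturbed copy of $\Psi_\tx$, the measurement for $\tx$ is positive with probability $\|\tilde\Psi_\tx\|^2$, and the measurement for $\tz$ is positive with probability at most $2|\ip{\tilde\Psi_\tz}{\Psi_\tx}|^2$. Apply the quantum union bound.
\end{proof}

\subsection*{Fingerprints from small-bias signs}

We recall a construction from~\cite{AGHP}. Let $\pi_x$ be the polynomial over $\F_2$ of degree less than $n$ whose coefficients are the bits of $x$. For $a\in\zo^p$, let $a'$ and $a''$ be its first two blocks of $\lfloor p/2\rfloor$ bits, view $a'$ as an element of the field of size $2^{\lfloor p/2\rfloor}$, and put $\chi(x,a)=(-1)^{a''\cdot\pi_x(a')}$, where the dot is the inner product of bit vectors. For $x\ne z$, the average of $\chi(x,a)\chi(z,a)$ equals the probability that $a'$ is a root of $\pi_x-\pi_z$. Hence
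\begin{equation}\label{eq:bias}
\Big|\E_a\,\chi(x,a)\chi(z,a)\Big|^2\;\le\;2n^2/2^p .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:simple}]
Let $\ttc_m(x)=2^{-m/2}\sum_{a\in\zo^m}\chi(x,a)\ket a$. By Lemma~\ref{lem:slices}(a), at most $\prod_{j\in J}2^{m_j-\Delta}$ suspects differ from $\tx$ exactly in the coordinates $J$. By~\eqref{eq:bias}, the messages of each have squared overlap at most $\prod_{j\in J}2n^22^{-m_j}$ with those of $\tx$. Lemma~\ref{lem:sequential} with $\tilde\Psi_\tz=\Psi_\tz$ bounds the error by
$8\big((1+2n^22^{-\Delta})^\ell-1\big)\le8(e^{\eps/16}-1)\le\eps$.
\end{proof}

\noindent
Better signs can improve the term $2\log n$, but they cannot remove it for $m=o(n)$. Indeed, for $\log n\le m\le n/2$, Alon's rank bound~\cite{Alon} implies that among $2^n$ pure states of $m$ qubits, two have squared overlap $\Omega(\frac nm2^{-m})$.

\subsection*{Fingerprints with the seed in superposition}

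We start with an informal description. Suppose that a classical fingerprint consists of a seed $\sigma$ with $D$ possible values and a tag $\tau(x,\sigma)$ with $T$ possible values. It can separate about $T$ suspects, and the seed is pure overhead. Now send $D^{-1/2}\sum_\sigma\ket{\sigma,\tau(x,\sigma)}$ instead. If $x$ and $z$ have equal tags for $\gamma$ seeds, then their squared overlap is $\gamma^2/D^2$. For well distributed tags, the average of $\gamma$ over the suspects is $D/T$. If we also had $\gamma\le1$, then the average squared overlap would be $1/(DT)$, the inverse of the dimension. The seed would then be as useful as the tag.

Thus we need multiple collisions to be very rare. This does not follow from any extractor or conductor property, because these properties are preserved when each seed is repeated many times. Non-malleability is the property that excludes such repetitions. If $h$ senders are involved, then the strings can be correlated so that their collisions occur together, and we can only neglect the suspects for which some sender has more than $h$ collisions. This costs a factor $h^h$. It adds only a constant to the overhead, because $\binom\ell hh^h\le(e\ell)^h$.

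We now state the two results on which the construction rests.

\begin{theorem}[{\cite[Theorems 2.1 and 3.2]{BZ}}]\label{th:BZ}
For all $n,\ell$ and $\delta\le1/2$ there is $\lambda_0=O(\log n\cdot\log\frac{n\ell}\delta)$ such that for every $\lambda\ge\lambda_0$ there are polynomial-time computable functions $F_m\colon\zo^n\times\zo^\lambda\to\zo^{m+\lambda}$ with the following property. For every $\tm$ and every list $S$ with $(2^{m_1},\dots,2^{m_\ell})$-small slices, one can compute a partial function $g_S$ such that
\[
\Pr_{\alpha_1,\dots,\alpha_\ell}\big[g_S\big(F_{m_1}(x_1,\alpha_1),\dots,F_{m_\ell}(x_\ell,\alpha_\ell)\big)=\tx\big]\;\ge\;1-\delta\qquad\text{for all }\tx\in S.
\]
Moreover, if $S'$ is a prefix of $S$, then $g_S$ extends $g_{S'}$.
\end{theorem}

\begin{remark*}
In the terminology of~\cite{BZ}, $F_m$ is their online $(2^k,\frac\delta{8\ell})$-invertible function with $k=m+\lceil\log\frac{8\ell^2}\delta\rceil$, or the identity if $k\ge n$. Its output and its random bits are padded. The bound on the number of random bits comes from their Proposition 2.8 and Corollary 2.13. Their last hashing step uses a random prime, but only through a bound on the collision probability. We replace it by the hash $(a,\pi_x(a))$ for a random field element $a$, so that the seed is a uniform bit string.
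\end{remark*}

\noindent
A function $N\colon\zo^n\times\zo^s\to\zo^r$ is an \emph{$\ell$-non-malleable extractor} for min-entropy $k_0$ with error $\zeta$ if the following holds. Let $X$ have min-entropy at least $k_0$, let $\sigma$ be an independent uniform seed, and let $f_1,\dots,f_\ell$ be maps on $\zo^s$ without fixed points. Then
\[
\big(\sigma,\;N(X,\sigma),\;N(X,f_1(\sigma)),\dots,N(X,f_\ell(\sigma))\big)
\]
is within statistical distance $\zeta$ of the same tuple with its second entry replaced by an independent uniform string. We only need polynomial bounds on the parameters.

\begin{theorem}[{\cite{CGL}; see also \cite[Theorem 11]{CL}}]\label{th:CGL}
There is an integer $c_1$ such that whenever $k_0=\lceil\ell+r+\log\frac n\zeta\rceil^{c_1}<n$, there is a polynomial-time computable $\ell$-non-malleable extractor for min-entropy $k_0$ with error $\zeta$, output length $r$ and seed length $s\le k_0$.
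\end{theorem}

\noindent
Necessarily $2^s\ge1/(2\zeta)$, because for a fixed seed, the first output bit is constant on some source of min-entropy $n-1$.

\medskip\noindent
\emph{Parameters.} Apply Theorem~\ref{th:BZ} with $\delta=\eps/100$. Let $\lambda\ge\lambda_0$ be the least even integer with $2^\lambda\ge2^{10}17^\ell n/\eps$, and put
\[
A=2^\lambda,\qquad R=2^r=A^{2\ell+2},\qquad \zeta=\tfrac14R^{-2\ell-2}.
\]
Let $k_0$ be as in Theorem~\ref{th:CGL}. The numbers $\lambda,r,k_0$ are polynomial in $\ell\log\frac n\eps$. If $k_0\ge n$, then for a large enough $c$ all targets are at least $n$, and the senders transmit their strings. So assume $k_0<n$, and let $N$ and $s$ be given by that theorem. Put $Q=2^q=2^s/A$. Then $Q\ge R^{\ell+1}$. A \emph{seed} is a pair $\sigma=(\alpha,b)\in\zo^\lambda\times\F_Q$, which we identify with a seed of $N$.

We define the compressor for even targets. For an odd target it leaves one qubit unused. Given an even $m$, define $P=2^p$ by the first equation below. If $c$ is large enough, then the inequality holds for all $m\ge(\ell\log\frac n\eps)^c-1$:
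\begin{equation}\label{eq:P}
2^m=AQ^2RP^2,\qquad\qquad P\;\ge\;2^{k_0}(Q^3R)^{\ell+1}.
\end{equation}

\noindent
\emph{The compressor.} Let $u(x,\alpha)=(u_0,u_1)\in\F_P^2$ be the first $2p$ bits of $F_m(x,\alpha)$, and let $w(x,\alpha)=(w_0,w_1,w_2)\in\F_Q^3$ be its first $3q$ bits. Thus $w$ is a prefix of $u$. For a seed $\sigma=(\alpha,b)$, define a tag and a state by
\[
\tau(x,\sigma)=\big(w_0+w_1b+w_2b^2,\;N(x,\sigma)\big),\qquad
\ket{\mu(x,\alpha)}=\frac1{\sqrt P}\sum_{a\in\F_P}\chi(x,a)\,\ket{a,\;u_0+u_1a}.
\]
The message is
\[
\ttc_m(x)\;=\;\frac1{\sqrt{AQ}}\sum_{\sigma=(\alpha,b)}\ket\sigma\,\ket{\tau(x,\sigma)}\,\ket{\mu(x,\alpha)} .
\]
By~\eqref{eq:P} it has $m$ qubits. To prepare it, create a uniform superposition of $\alpha,b,a$, compute the other registers and the sign reversibly, and uncompute the workspace. This is exact and takes polynomial time.

The states $\mu$ are supported on lines of an affine plane, as in the constructions of~\cite{WB,FMT}. Two different lines share at most one point, and for equal lines we can use~\eqref{eq:bias}. So for $x\ne z$,
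\begin{equation}\label{eq:mu}
P\cdot|\ip{\mu(z,\alpha)}{\mu(x,\alpha)}|\;\le\;
\begin{cases}1&\text{if }u(z,\alpha)\ne u(x,\alpha),\\ n\sqrt{2P}&\text{otherwise.}\end{cases}
\end{equation}
Also, if $w(z,\alpha)\ne w(x,\alpha)$, then the first components of the tags agree for at most two values of $b$. These values are determined by $w(z,\alpha)$ and $w(x,\alpha)$.

\subsection*{The decompressor}

Before it tests a suspect, the decompressor deletes a few seeds from that suspect's state. The deletions may only depend on the suspects enumerated so far. The next lemma provides such deletions. The first paragraph of its proof is the argument of~\cite{CZ}.

\begin{lemma}\label{lem:online}
Consider a list of items, each carrying a label and an $n$-bit string, such that each string is carried by at most $W$ items. One can assign to each item a set of \emph{allowed} seeds, computed from the list up to this item, with the following properties.
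\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Each item allows all but a fraction at most $1/R$ of the seeds.
\item Let $T$ be the set of items with a given label. Let $\sigma^1,\dots,\sigma^t$ be distinct seeds, where $t\le\ell+1$, and let $v_1,\dots,v_t\in\zo^r$. At most $2R^{-t}|T|+2^{k_0}W$ items of $T$ allow all these seeds and carry a string $z$ with $N(z,\sigma^i)=v_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ have min-entropy at least $k_0$. Call a seed $\sigma$ \emph{bad for $X$} if there are seeds $\sigma_1,\dots,\sigma_\ell\ne\sigma$ such that $(N(X,\sigma),N(X,\sigma_1),\dots,N(X,\sigma_\ell))$ changes by more than $\sqrt\zeta$ in statistical distance when its first entry is replaced by an independent uniform string. Using these witnesses as the values $f_i(\sigma)$, we see that the fraction of bad seeds is at most $\sqrt\zeta\le1/R$. Suppose that $\sigma^1,\dots,\sigma^t$ are not bad, and let $p_i$ be the probability that $N(X,\sigma^1)=v_1,\dots,N(X,\sigma^i)=v_i$. Then $p_i\le p_{i-1}/R+\sqrt\zeta$, and hence $p_t\le R^{-t}+2\sqrt\zeta\le2R^{-t}$.

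When an item arrives, let $T'$ consist of this item and the earlier items with the same label. If $|T'|\le2^{k_0}W$, the item allows all seeds. Otherwise, the string $X$ of a uniformly random item of $T'$ has min-entropy at least $k_0$, and the item allows the seeds that are not bad for $X$. This gives (a).

For (b), consider the last item that is counted. Its set $T'$ contains all the counted items. Either $|T'|\le2^{k_0}W$, or none of $\sigma^1,\dots,\sigma^t$ is bad for the corresponding $X$, and then the count is at most $2R^{-t}|T'|$.
\end{proof}

\noindent
Fix even targets $m_1,\dots,m_\ell$ that satisfy~\eqref{eq:P}. We write $P_j,u_j,w_j,\tau_j,\mu_j$ for the objects that belong to the target $m_j$. Let $S$ be a list with $(K_1,\dots,K_\ell)$-small slices, where $K_j\le2^{m_j}$. For nonempty $J\subseteq[\ell]$, put
\[
K_J=\prod_{j\in J}K_j,\qquad M_J=\prod_{j\in J}2^{m_j},\qquad W_J=M_J\big/\min_{j\in J}2^{m_j}.
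\]
Let $j\in J$. The suspects in a $J$-slice with a given $j$-th coordinate form a $(J\setminus\{j\})$-slice, so there are at most $W_J$ of them. We can therefore apply Lemma~\ref{lem:online} with $W=W_J$ to a $J$-slice, or to a sublist of it, where the item $\tz$ carries the string $z_j$. By~\eqref{eq:P}, the additive term in that lemma satisfies
\begin{equation}\label{eq:W}
2^{k_0}W_J\;\le\;M_J\,(Q^3R)^{-\ell-1}.
\end{equation}

A \emph{joint seed} is a tuple $\bm\sigma=(\sigma_1,\dots,\sigma_\ell)$ of seeds $\sigma_j=(\alpha_j,b_j)$. A suspect $\tz$ \emph{keeps} $\bm\sigma$ if it passes Test 1, and passes Tests 2 and 3 for all pairs $(J,j)$ with $j\in J\subseteq[\ell]$.

\begin{description}[leftmargin=1.5em]
\item[Test 1.] Let $S'$ be the prefix of $S$ that ends in $\tz$. We require $g_{S'}\big(F_{m_1}(z_1,\alpha_1),\dots,F_{m_\ell}(z_\ell,\alpha_\ell)\big)=\tz$.

\item[Test 2 for $(J,j)$.] Let $h=|J|$. For each sequence $\alpha^0,\dots,\alpha^h\in\zo^\lambda$, apply Lemma~\ref{lem:online} to each $J$-slice, with the labels
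$\big(w_j(z_j,\alpha^0),\dots,w_j(z_j,\alpha^h)\big)$.
We require that $\tz$ allows $\sigma_j$ for all $A^{h+1}$ sequences.

\item[Test 3 for $(J,j)$.] These tests are defined for the elements $j$ of $J$ in increasing order. Let $J'=\{i\in J:i<j\}$. In each $J$-slice, take the sublist of suspects that pass Test 3 for $(J,i)$ for all $i\in J'$, with the given $\bm\sigma$. Apply Lemma~\ref{lem:online} to this sublist, with the labels
\[
\big(\,(w_i(z_i,\alpha_i))_{i\in J},\;\;(N(z_i,\sigma_i))_{i\in J'}\,\big).
\]
We require that $\tz$ is in the sublist and allows $\sigma_j$.
\end{description}

Let $\Psi_\tz=\bigotimes_j\ttc_{m_j}(z_j)$. This is a sum of orthogonal terms of equal norm, one for each joint seed. Let $\tilde\Psi_\tz$ be the sum of the terms whose joint seed is kept by $\tz$. The decompressor is the procedure of Lemma~\ref{lem:sequential} for these vectors. The projector for $\tz$ is a rational matrix that is computable from the prefix of $S$ ending in $\tz$, and this gives the effectivity mentioned in the introduction.

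\begin{lemma}\label{lem:keep}
For every $\tz\in S$ we have $\|\tilde\Psi_\tz\|^2\ge1-\eps/50$.
\end{lemma}

\begin{proof}
Choose $\bm\sigma$ at random. Test 1 fails with probability at most $\eps/100$. Test 2 for $(J,j)$ fails with probability at most $A^{\ell+1}/R\le1/A$. In Test 3 for $(J,j)$, the sublist and the labels do not depend on $b_j$, and a member of the sublist forbids at most $AQ/R$ seeds. So the probability that $j$ is the first element of $J$ for which Test 3 fails is at most $A/R\le1/A$. There are $\ell2^{\ell-1}$ pairs $(J,j)$, and $\ell2^\ell/A\le\eps/100$.
\end{proof}

\subsection*{Bounding the overlaps}

\begin{lemma}\label{lem:overlap}
Let $\tx\in S$, let $J\subseteq[\ell]$ have size $h\ge1$, and let $Z$ be the set of suspects that differ from $\tx$ exactly in the coordinates $J$. Then
\[
\sum_{\tz\in Z}|\ip{\tilde\Psi_\tz}{\Psi_\tx}|^2\;\le\;2\,(4h)^h\,\frac{K_J}{M_J}+\frac{8\cdot16^h}{A}.
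\]
\end{lemma}

\begin{proof}
Write $M=M_J$. The set $Z$ lies in the $J$-slice of $\tx$, which we call \emph{the slice}. For $\tz\in Z$, the coordinates outside $J$ contribute factors equal to $1$, so
\[
\ip{\tilde\Psi_\tz}{\Psi_\tx}=\E_{\bm\sigma}\Big[\mathbf 1[\tz\text{ keeps }\bm\sigma]\;\prod_{j\in J}\mathbf 1[\tau_j(z_j,\sigma_j)=\tau_j(x_j,\sigma_j)]\;\ip{\mu_j(z_j,\alpha_j)}{\mu_j(x_j,\alpha_j)}\Big].
\]
By convexity, it suffices to prove the bound when the seeds outside $J$ are fixed arbitrarily and the expectation is over the seeds in $J$. From now on, $\bm\sigma$ and $\bm\alpha$ vary only in $J$.

Call $\bm\sigma$ a \emph{collision} for $\tz$ if $\tz$ keeps $\bm\sigma$ and the tags of $z_j$ and $x_j$ agree for all $j\in J$. Call $\bm\alpha$ \emph{regular} for $\tz$ if $w_j(z_j,\alpha_j)\ne w_j(x_j,\alpha_j)$ for all $j\in J$. Let $\gamma(\tz)$ be the number of collisions with regular $\bm\alpha$. Let $\beta(\tz)$ be the sum, over the other collisions, of the weights $\prod_{j\in J}P_j|\ip{\mu_j(z_j,\alpha_j)}{\mu_j(x_j,\alpha_j)}|$. Since $w_j$ is a prefix of $u_j$, this weight is at most $1$ for regular $\bm\alpha$, by~\eqref{eq:mu}. Thus the expectation has absolute value at most $(\gamma(\tz)+\beta(\tz))/\prod_{j\in J}(AQP_j)$. By~\eqref{eq:P}, the sum that we need to bound is at most
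\begin{equation}\label{eq:split}
2\nu\sum_{\tz\in Z}\gamma(\tz)^2+2\nu\sum_{\tz\in Z}\beta(\tz)^2,\qquad\text{where }\nu=\frac{(R/A)^h}{M}.
\end{equation}

\noindent
\emph{Step 1: irregular collisions.} Fix $\bm\alpha$. For $y\in\zo^{m_j+\lambda}$, define $\kappa_j(y)$ by comparing $y$ with $F_{m_j}(x_j,\alpha_j)$. It is $2$ if they differ in the first $3q$ bits, it is $Qn\sqrt{2P_j}$ if they agree in the first $2p_j$ bits, and it is $Q$ otherwise. After summation over the $b_j$, the contribution of $\bm\alpha$ to $\beta(\tz)$ is at most $\prod_{j\in J}\kappa_j(y_j)$, where $y_j=F_{m_j}(z_j,\alpha_j)$. It is zero unless $\tz$ passes Test 1 and $\kappa_j(y_j)>2$ for some $j$.

Suspects in the slice that pass Test 1 have distinct tuples $(y_j)_{j\in J}$, because their fingerprints outside $J$ are equal and $g_S$ recovers each of them. So the sum of the squared contributions of $\bm\alpha$ is bounded by a sum over all $MA^h$ possible tuples. For a uniformly random $y$,
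\[
\E\big[\kappa_j(y)^2\,\mathbf 1[\kappa_j(y)>2]\big]\;\le\;\frac{Q^2}{Q^3}+\frac{2n^2Q^2P_j}{P_j^2}\;\le\;\frac2Q,
\]
since $P_j\ge Q^3R\ge2n^2Q^3$. In particular $\E[\kappa_j(y)^2]\le5$. Hence the sum of the squared contributions of $\bm\alpha$ is at most $MA^h\cdot h\cdot\frac2Q\cdot5^{h-1}$. Applying the Cauchy-Schwarz inequality to the sum over the $A^h$ values of $\bm\alpha$, and using $Q\ge R^{\ell+1}$, we get
\begin{equation}\label{eq:step1}
\nu\sum_{\tz\in Z}\beta(\tz)^2\;\le\;\nu\,A^{2h}\cdot MA^h\cdot\frac{10^h}Q\;=\;\frac{10^hA^{2h}R^h}{Q}\;\le\;\frac{10^h}A .
\end{equation}

\noindent
\emph{Step 2: the total number of regular collisions.} Fix $\bm\alpha$, and split the slice into at most $Q^{3h}$ cells according to $(w_j(z_j,\alpha_j))_{j\in J}$. Consider a cell for whose members $\bm\alpha$ is regular, and let $n_0$ be its size. There are at most $2^h$ choices of $(b_j)_{j\in J}$ that can give a collision for a member of this cell. Fix one of them.

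Let $n_i$ be the number of members $\tz$ of the cell that pass Test 3 for $(J,j)$ and satisfy $N(z_j,\sigma_j)=N(x_j,\sigma_j)$ for each of the first $i$ elements $j$ of $J$. The suspects counted by $n_{i-1}$ are exactly the items with one particular label in Test 3 for the $i$-th element of $J$. Lemma~\ref{lem:online}(b) with $t=1$ gives $n_i\le\frac2Rn_{i-1}+2^{k_0}W_J$, and so $n_h\le(2/R)^hn_0+2\cdot2^{k_0}W_J$. We sum over the choices of the $b_j$, the cells and $\bm\alpha$, and use~\eqref{eq:W}:
\[
\sum_{\tz\in Z}\gamma(\tz)\;\le\;(2A)^h\Big((2/R)^hK_J+2Q^{3h}M(Q^3R)^{-\ell-1}\Big).
\]
Since $h\le\ell$ and $2h\le A$, this implies
\begin{equation}\label{eq:step2}
\nu\,h^h\sum_{\tz\in Z}\gamma(\tz)\;\le\;(4h)^h\frac{K_J}M+\frac{2(2h)^h}{R}\;\le\;(4h)^h\frac{K_J}M+\frac1A .
\end{equation}

\noindent
\emph{Step 3: suspects with many regular collisions.} For $j\in J$, let $\gamma_j(\tz)$ be the number of seeds $\sigma=(\alpha,b)$ such that $w_j(z_j,\alpha)\ne w_j(x_j,\alpha)$, $\tau_j(z_j,\sigma)=\tau_j(x_j,\sigma)$, and $\tz$ passes Test 2 for $(J,j)$ with $\sigma_j=\sigma$. Then $\gamma_j(\tz)\le2A$ and $\gamma(\tz)\le\prod_{j\in J}\gamma_j(\tz)$. Therefore
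\begin{equation}\label{eq:square}
\gamma(\tz)^2\;\le\;h^h\,\gamma(\tz)+(2A)^{2h}\sum_{j\in J}\mathbf 1[\gamma_j(\tz)>h].
\end{equation}
The event $\gamma_j(\tz)>h$ is witnessed by $h+1$ distinct seeds $(\alpha^0,b^0),\dots,(\alpha^h,b^h)$. Fix $\alpha^0,\dots,\alpha^h$, and split the slice into the at most $Q^{3(h+1)}$ label classes of the corresponding application of Lemma~\ref{lem:online} in Test 2. Within a class $T$, at most $2^{h+1}$ choices of $b^0,\dots,b^h$ can complete a witness. For each of them, Lemma~\ref{lem:online}(b) with $t=h+1$ and $v_i=N(x_j,(\alpha^i,b^i))$ shows that at most $2R^{-h-1}|T|+2^{k_0}W_J$ suspects of $T$ have this witness. The slice has at most $M$ elements. By~\eqref{eq:W}, the number of $\tz\in Z$ with $\gamma_j(\tz)>h$ is at most
\[
(2A)^{h+1}\big(2R^{-h-1}M+Q^{3(h+1)}2^{k_0}W_J\big)\;\le\;3\,(2A/R)^{h+1}M .
\]
Thus the last term of~\eqref{eq:square}, summed over $Z$ and multiplied by $\nu$, is at most
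\begin{equation}\label{eq:step3}
6h\cdot8^h\cdot\frac{A^{2h+1}}R\;\le\;\frac{3\cdot16^h}A .
\end{equation}
The lemma follows by inserting \eqref{eq:step1}--\eqref{eq:step3} into~\eqref{eq:split}, because $10^h+1\le16^h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\Delta=\lceil\log\frac\ell\eps\rceil+10$ and $K_j=2^{m_j-\Delta}$. Let $S$ list the tuples for which $(m_1-\Delta,\dots,m_\ell-\Delta)$ satisfies the $\ttd$-Slepian-Wolf constraints. By Lemma~\ref{lem:slices}(a), it has $(K_1,\dots,K_\ell)$-small slices. After rounding the targets down to even numbers, we have $K_J/M_J\le2^{(1-\Delta)|J|}$. We sum Lemma~\ref{lem:overlap} over all nonempty $J$ and use $\binom\ell hh^h\le(e\ell)^h$:
\[
\sum_{\tz\ne\tx}|\ip{\tilde\Psi_\tz}{\Psi_\tx}|^2\;\le\;2\sum_{h\ge1}\big(8e\ell\,2^{-\Delta}\big)^h+\frac{8\cdot17^\ell}A\;\le\;2\sum_{h\ge1}\Big(\frac\eps{47}\Big)^h+\frac\eps{100}\;\le\;\frac\eps{18}.
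\]
By Lemmas~\ref{lem:sequential} and~\ref{lem:keep}, each $\tx\in S$ is recovered with error at most $4\eps/50+8\eps/18<\eps$.
\end{proof}

\section{One sender versus two: Proof of Theorem~\ref{th:failure}}

The message consists of many copies of a short random fingerprint, stored in the symmetric subspace. Concentration of measure shows that a single sender uses this subspace efficiently. (Such arguments are familiar from randomization and data hiding~\cite{HLSW}.) If two senders hold the same string, then their copies can also be permuted between the two messages, and this extra symmetry reduces the available dimension.

Fix $m$. Let $p_0=\lceil c_2n^3/\eps\rceil$ for a large constant $c_2$, and let $t=\lfloor m/\log p_0\rfloor$. For a suitable $c$ we have $1\le t\le n$ and $t/2\ge m/(c\log\frac n\eps)$. The symmetric subspace of $(\mathbb C^p)^{\otimes t}$ has dimension $d=\binom{p+t-1}t$. This is at most $2^m$ for $p=p_0$, and it at most doubles when $p\ge p_0$ increases by $1$. So we can choose $p\ge p_0$ with $2^{m-1}<d\le2^m$, and embed the subspace in the space of $m$ qubits. The compressor is
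\[
\ttc_m(x)\;=\;\psi_x\;=\;\phi_x^{\otimes t},
\]
for unit vectors $\phi_x\in\mathbb C^p$ that we choose next.

Let $K=2^{m-\lceil\log(1/\eps)\rceil-6}$ and $\theta=\eps/8$, so that $K/d\le\theta/4$. Say that $x$ is \emph{close} to a set $T$ of strings if the projection of $\psi_x$ onto the span of $\{\psi_z:z\in T\}$ has squared norm greater than $\theta$. An entry of a list is \emph{deficient} if it is close to the set of earlier entries.

\begin{lemma}\label{lem:deficient}
The vectors $\phi_x$ can be chosen such that in every nonempty list of at most $K$ distinct strings, less than a quarter of the entries are deficient.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projector onto a subspace of dimension at most $K$ of the symmetric subspace, and let $\phi$ be a uniformly random unit vector. The average of the states $\phi^{\otimes t}$ is maximally mixed on the symmetric subspace. Hence $G(\phi)=\|\Pi\phi^{\otimes t}\|$ has expectation at most $\sqrt{K/d}\le\sqrt\theta/2$. The function $G$ is $t$-Lipschitz. L\'evy's lemma~\cite{Led} states that a $t$-Lipschitz function on the unit sphere of $\mathbb C^p$ exceeds its expectation by $\eta$ with probability at most $2\exp(-\Omega(p\eta^2/t^2))$. For large $c_2$, this gives $\Pr[G(\phi)^2>\theta]\le2^{-4(n+3)}$.

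Choose all $\phi_x$ independently and uniformly. In a fixed list of length $i$, each entry is deficient with probability at most $2^{-4(n+3)}$, conditioned on the vectors of the earlier entries. So at least $i/4$ entries are deficient with probability at most $2^i2^{-(n+3)i}$. There are at most $2^{ni}$ lists of length $i$, and $\sum_{i\ge1}4^{-i}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:failure}]
(a) By Lemma~\ref{lem:slices}(a), it suffices to decode an arbitrary set $T_0$ of at most $K$ strings. As in the classical decompressor of~\cite{BZ}, we treat the deficient strings recursively. Given a nonempty $T_i$, order it, and let $B$ be the set of its deficient entries. Start a new list with the elements of $B$. As long as some other string of $T_i$ is close to the current list, append it. Let $T_{i+1}$ be the final list. All appended entries are deficient in this list, so Lemma~\ref{lem:deficient} gives $|T_{i+1}|\le\frac43|B|<|T_i|$. We obtain a decreasing chain that ends in the empty set. Let $V_i$ be the span of the states of $T_i$.

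The receiver first measures in which of the mutually orthogonal spaces $V_i\cap V_{i+1}^\perp$ the message lies. On outcome $i$, it measures the projectors onto the vectors produced by the Gram-Schmidt process from the ordered states of $T_i$, and outputs the corresponding string. Let $x\in T_i\setminus T_{i+1}$. Then $\psi_x\in V_i$ and $x$ is not close to $T_{i+1}$, so the projection of $\psi_x$ onto $V_i\cap V_{i+1}^\perp$ has squared norm at least $1-\theta$. Since $x$ is not deficient in $T_i$, the same holds for the projection onto its Gram-Schmidt vector. By the quantum union bound, the error is at most $8\theta=\eps$.

(b) Let $k=m-\Delta-1$. If $k<0$, there is nothing to prove. Otherwise, take a set of $2^{2k}\le2^n$ pairs of the form $(x,x)$. It has $(2^k,2^k)$-small slices, so by Lemma~\ref{lem:slices}(b) its elements can be recovered with probability at least $1/2$. The states $\psi_x\otimes\psi_x=\phi_x^{\otimes2t}$ lie in a space of dimension
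\[
d'=\binom{p+2t-1}{2t}=d^2\binom{2t}t^{-1}\prod_{i=0}^{t-1}\frac{p+t+i}{p+i}\;\le\;d^2\,2^{-t}\Big(1+\frac tp\Big)^t\;\le\;2^{2m-t+1}.
\]
For states in a space of dimension $d'$, the probabilities of correct identification by one measurement sum to at most $d'$. Hence $2^{2k-1}\le2^{2m-t+1}$, which means $\Delta\ge t/2-2$.
\end{proof}

\begin{question*}
At constant error and target $n/2$, can a quantum compressor have constant overhead for one sender and overhead $\Omega(n)$ for two?
\end{question*}

\section{Lower bounds}

We prove Proposition~\ref{prop:lower}. Put $k_j=m_j-\Delta-1\ge1$. By Lemma~\ref{lem:slices}(b), every set with $(2^{k_1},\dots,2^{k_\ell})$-small slices can be decoded with error $\eps$. In particular, every set of at most $2^{k_1}$ strings can be decoded from the first message alone. To see this, fix the other strings and let the receiver prepare their messages.

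\subsection*{Lower bound for the overhead of quantum compressors}

\begin{lemma}\label{lem:welch}
Let $\rho_x$, for $x\in\zo^n$, be states of $m\le n-5$ qubits, and let $1\le k\le n$. Suppose that for every set of $2^k$ strings, some measurement identifies a uniformly random element with error at most $\eta\le1/4$. Then $\eta\ge2^{k-m-8}$.
\end{lemma}

\begin{proof}
We extend the usual proof of the Welch bound to mixed states. Split $\zo^n$ into $L$ blocks $S_i$ of size $s=2^{k-1}$. Put $M_i=\sum_{x\in S_i}\rho_x$ and $B_i=M_i(I+M_i)^{-1}$. Then $B_i\preceq I$ and $B_i\preceq M_i$, so $\tr B_i^2\le s$. Since $y\mapsto y/(1+y)$ is operator monotone, we also have $B_i\succeq\rho_x/2$ for $x\in S_i$.

For $i\ne i'$, let $\{E_x\}$ be the measurement for $S_i\cup S_{i'}$, and let $E=\sum_{x\in S_i}E_x$. The errors of the $2s$ strings sum to at most $2\eta s$. Therefore
\[
\tr B_i\ge\tfrac12\sum_{x\in S_i}\tr(E_x\rho_x)\ge\tfrac s4
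\qquad\text{and}\qquad
\tr((I-E)B_i)+\tr(EB_{i'})\le2\eta s .
\]
With $\|\cdot\|_2$ the Frobenius norm, the second inequality gives
\[
\tr(B_iB_{i'})=\|B_i^{1/2}B_{i'}^{1/2}\|_2^2\le\big(\|B_i^{1/2}(I-E)\|_2+\|EB_{i'}^{1/2}\|_2\big)^2\le4\eta s .
\]
For $B=\sum_iB_i$ we obtain $(Ls/4)^2\,2^{-m}\le(\tr B)^2\,2^{-m}\le\tr B^2\le Ls+4\eta sL^2$. Dividing by $(Ls)^2$ gives $2^{-m-4}\le2^{-n}+8\eta2^{-k}$, and the lemma follows from $2^{-n}\le2^{-m-5}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a)]
For each $j$, choose a set $S_j$ of $2^{k_j}$ strings for which the least average error $\eta_j$ of decoding from the states $\ttc_{m_j}(x)$ is as large as possible. By the duality theorem for state discrimination~\cite{YKL}, $1-\eta_j$ is the minimum of $\tr Y_j$ over operators with $Y_j\succeq\ttc_{m_j}(x)/|S_j|$ for all $x\in S_j$. The tensor product of the minimizers shows that on $S_1\times\dots\times S_\ell$, every measurement has average success probability at most $\prod_j(1-\eta_j)$. This set has $(2^{k_1},\dots,2^{k_\ell})$-small slices, so $\prod_j(1-\eta_j)\ge1-\eps$. Hence all $\eta_j$ are at most $\eps$, and some $\eta_j$ is at most $2\eps/\ell$. Lemma~\ref{lem:welch} gives $2\eps/\ell\ge2^{-\Delta-9}$.
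\end{proof}

\subsection*{Lower bound for the overhead of classical compressors}

The observation that most inputs have few likely messages is taken from~\cite[Section 4]{BZ}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
Let $K=2^{k_1}$ and $t=2^{\Delta+1}$, so that the first sender has $Kt$ possible messages. We may assume $t\le n$, and then $K\ge2t$. Given a set of $K$ strings and its decompressor, let $Y_x$ be the set of messages that are decoded to $x$ with probability greater than $1/2$. These sets are disjoint, and the message of $x$ lies in $Y_x$ with probability at least $1-2\eps>1/2$. One of the $K$ sets has size at most $t$. Consequently, for all but fewer than $K$ strings $x$, there is a set $H_x$ of at most $t$ messages that has probability greater than $1/2$ on input $x$.

Split the messages into $2t^2$ blocks of size $K/(2t)$. Each $H_x$ is contained in a union of $t$ blocks. Such a union has at most $K/2$ elements. It cannot contain $H_x$ for $K$ different strings, because the $K$ disjoint sets $Y_x$ for these strings would all intersect it. Thus $2^n\le K(1+(2t^2)^t)$. This gives $n/2\le1+t(1+2\log n)$, and so $t=\Omega(n/\log n)$.
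\end{proof}

\subsection*{Limitations for short targets}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(c)]
Write $m=m_1$, $k=k_1$ and $s=2^{k-1}$. Split $\zo^n$ into $s$ groups of size $L=2^n/s$, and consider the sets that contain one string from each group. By the Gilbert-Varshamov argument, there is a family of at least $L^s/(2^sL^{3s/4})=2^{s(n-k-3)/4}$ such sets whose pairwise intersections have size at most $s/4$. For $T$ in this family, let $\rho_T$ be the average of the states $\ttc_m(x)$ over $x\in T$.

For $T\ne T'$, the measurement for $T\cup T'$ outputs an element of $T$ with probability at least $3/4$ on $\rho_T$, and at most $1/2$ on $\rho_{T'}$. So $\|\rho_T-\rho_{T'}\|_1\ge1/2$. By comparing volumes, the unit ball of a normed space of real dimension $4^m$ contains at most $5^{4^m}$ points at pairwise distance at least $1/2$. Hence $4^m\log5\ge2^{k-3}(n-k-3)$. Substituting $k=m-\Delta-1$ and using $m\le n/2$ gives $\Delta\ge\log n-m-O(1)$.
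\end{proof}

\noindent
Thus, for constant $\ell$ and $\eps$, constant overhead requires targets of at least $\log n-O(1)$, apart from the trivial targets below $\Delta+2$. Theorem~\ref{th:main} achieves it from a polylogarithmic threshold on. We have not determined the exact threshold.

\end{document}
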